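\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\TFA}{\bar T_{\mathrm{FA}}}
\newcommand{\dly}{\bar\tau^{\star}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A Short Proof of the Limits of Quickest Change-Point Detection
With Infinite-Dimensional Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic optimality of the quantum CUSUM
(QUSUM) algorithm in infinite dimensions, as stated by John, Gagatsos, and
Bash (arXiv:2504.16259). It covers any two known, distinct states on a
separable Hilbert space with finite relative entropy, and all strategies with
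discrete outcomes, including those with quantum memory. Achievability follows
from a dimension-free lower bound on the measured relative entropy, which we
obtain from the inequalities of Bessel and Jensen. Optimality follows, in a
sharper non-asymptotic form, by summing the data processing inequality over
time. The proof uses no finite-dimensional approximation, no representation
theory, and no form of the quantum Stein lemma.
\end{abstract}

\section{Introduction}
In quickest change-point detection, an observer watches a stream of data whose
distribution changes at an unknown time. The aim is to raise an alarm soon
after the change and seldom before it. For independent classical observations,
Page's cumulative sum (CUSUM) algorithm \cite{Page} is asymptotically optimal:
its delay is the logarithm of the mean time to a false alarm divided by a
Kullback--Leibler divergence \cite{Lorden}.

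In the quantum problem \cite{Akimoto,Sentis}, a source switches from a state
$\rho$ to a state $\sigma$, and the observer must also choose the
measurements. Fanizza, Hirche, and Calsamiglia \cite{FHC} showed that, in
finite dimensions, the quantum relative entropy $D(\sigma\|\rho)$ replaces the
classical divergence. Their QUSUM algorithm runs CUSUM on the outcomes of
Hayashi's representation-theoretic block measurement \cite{Hayashi}. Their
converse combines Lai's change-of-measure argument \cite{Lai} with the strong
converse of the quantum Stein lemma \cite{ON}. Grootveld et al.\
\cite{Grootveld} have since treated an unknown $\sigma$, also in finite
dimensions.

Optical modes and other continuous-variable systems need an
infinite-dimensional Hilbert space. John, Gagatsos, and Bash \cite{JGB} stated
the achievability and optimality theorems in that setting, assuming only
$0<D(\sigma\|\rho)<\infty$. For achievability, they approximate the relative
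entropy through finite-dimensional von Neumann algebras and then invoke
\cite{Hayashi}. For optimality, they appeal to the converse of
\cite{FHC}.\footnote{That reduction has a gap. Inequality (9) of \cite{JGB}
bounds the optimal delay from below by the optimal delay within a subclass of
measurements. Since the optimal delay is an infimum over strategies, passing
to a subclass gives the opposite inequality. Theorem~\ref{thm:opt} shows that
the stated result is nevertheless true.} The shortest complete route we know
from the existing literature keeps the argument of \cite{FHC} and supplies it
with both halves of an infinite-dimensional Stein lemma; see
\cite{JOPS,Li,PW,Gao} for results of that kind.

This paper replaces the asymptotic theory of hypothesis testing by two
inequalities, neither of which involves the dimension. The first says that a
single measurement retains all of $D(\sigma\|\rho)$ except for a logarithmic
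term. The second bounds the mean time to a false alarm by an explicit function
of the delay. Beyond the spectral formula for the relative entropy, the only
result of quantum information theory that we quote is the data processing
inequality.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:results}
states the results and credits the ideas behind them. Section~\ref{sec:cusum}
describes QUSUM and proves the classical estimates it needs. Sections
\ref{sec:ach} and \ref{sec:opt} prove achievability and optimality, and
Section~\ref{sec:conclusion} concludes. The Appendix proves the measurement
inequality and deduces from it the generalization of Hayashi's theorem stated
in \cite{JGB}.

\section{Change-Point Detection Problem}\label{sec:problem}
We use the model of \cite{FHC,JGB}. Let $\rho$ and $\sigma$ be known states
(density operators) on a separable Hilbert space $\CH$. A source emits
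independent systems, the first $\nu$ in the state $\rho$ and the rest in the
state $\sigma$. Here $\nu\in\{0,1,\dots,\infty\}$ is unknown, and $\nu=\infty$
means that there is no change.

A strategy keeps a quantum memory on a separable Hilbert space. At step $n$ it
applies a quantum instrument to the memory and the $n$th system, and obtains a
discrete outcome $X_n$. The instrument may depend on the earlier outcomes. The
record $\X^n=(X_1,\dots,X_n)$ decides whether the alarm is raised, and $T\ge1$
denotes the time of the alarm.

Write $P_\nu$ and $\E_\nu$ for probability and expectation given $\nu$. The
mean time to a false alarm and the worst-case mean delay are
\begin{align}
\TFA&=\E_\infty[T],\\
\dly&=\sup_{0\le\nu<\infty}\ \sup_{\x^\nu}\
\E_\nu[T-\nu\mid T>\nu,\ \X^\nu=\x^\nu],
\end{align}
where $\x^\nu$ runs over the records of positive probability on which no alarm
has been raised.

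Logarithms are natural, and we abbreviate $D=D(\sigma\|\rho)$. The definition
and basic properties of the relative entropy are recalled in
Appendix~\ref{app:prelim}. If a measurement $M$ has outcome distributions $q$
on $\sigma$ and $p$ on $\rho$, its measured relative entropy is
\[
D^M(\sigma\|\rho)=D(q\|p)=\sum_x q(x)\log\frac{q(x)}{p(x)}.
\]

\section{Results}\label{sec:results}
The first theorem gives the performance of QUSUM.

\begin{thm}[\textbf{Achievability}]\label{thm:ach}
Let $\rho\ne\sigma$ be states on $\CH$ with $D<\infty$, and let
$0<\epsilon<1$. There are a block length $l$, a measurement on
$\CH^{\otimes l}$, and a constant $C$ such that, for every $\gamma\ge1$, QUSUM
with threshold $h=\log(1+\gamma)$ satisfies
\begin{equation}\label{eq:ach}
\TFA\ge\gamma,\qquad \dly\le\frac{\log\gamma}{(1-\epsilon)D}+C.
\end{equation}
In particular,
\[
\dly\le\frac{\log\TFA}{(1-\epsilon)D}+O(1)\quad\text{as }\TFA\to\infty.
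\]
Any integer $l>2\log(18/\epsilon)/(\epsilon D)$ can be used.
\end{thm}

This contains \cite[Theorem 1]{JGB}. In finite dimensions, \cite{FHC} already
observes that the block length can be chosen without explicit reference to the
dimension. The quantum content of Theorem~\ref{thm:ach} is the following
single-copy statement, proved in Appendix~\ref{app:oneshot}.

\begin{lem}\label{lem:oneshot}
For any states $\rho$ and $\sigma$ on a separable Hilbert space there is a
measurement $M$ in an orthonormal basis such that, for all $0<\delta<1$,
\begin{equation}\label{eq:oneshot}
D^M(\sigma\|\rho)\ge(1-\delta)D(\sigma\|\rho)-\log(9/\delta).
\end{equation}
The value $D(\sigma\|\rho)=\infty$ is allowed.
\end{lem}

For $1<D<\infty$, taking $\delta=1/D$ gives $D^M\ge D-\log(9eD)$.

The measurement is the pinching measurement of Hiai and Petz \cite{HP}, with
the eigenvalues of $\rho$ grouped into geometric bins as in Tomamichel and
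Hayashi \cite{TH}. The usual analysis loses the logarithm of the number of
bins, and here that number may be infinite. Our contribution is to give the
bins geometrically decreasing weights, starting from a different bin for each
eigenvector of $\sigma$. The number of bins then never appears. The idea of
comparing the two spectra one eigenvector at a time comes from Nussbaum and
Szko{\l}a \cite{NS} and Li \cite{Li}.

The second theorem shows that no strategy does better to first order.

\begin{thm}[\textbf{Optimality}]\label{thm:opt}
Let $\rho\ne\sigma$ be states on $\CH$ with $D<\infty$. Every strategy of
Section~\ref{sec:problem} satisfies
\begin{equation}\label{eq:opt}
\log\TFA\le D\,\dly+\log\dly+1.
\end{equation}
Consequently, uniformly over strategies as $\TFA\to\infty$,
\begin{equation}\label{eq:opt-asym}
\dly\ge\frac{\log\TFA-\log\log\TFA}{D}-O(1).
\end{equation}
\end{thm}

This implies the bound $\dly\ge(1-\epsilon)(1+o(1))\log\TFA/D$ of
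\cite[Theorem 2]{JGB}. To prove it, we start the detector from its
time-averaged pre-change state. Without a change, no value of the remaining
alarm time then has probability above $1/\TFA$. With a change, the remaining
time has mean at most $\dly$. The two distributions are therefore far apart in
relative entropy, while each system received can contribute at most $D$.

The time average is the one behind Shiryaev's stationary delay
\cite{Shiryaev,PT}. The bound of $D$ per system is a quantum form of Wald's
inequality \cite{Wald}, and we obtain it by the telescoping argument used in
adaptive channel discrimination \cite{WBHK}. Related bounds for sequential
tests of quantum states appear in \cite{MV,LTT}.

\section{The CUSUM and QUSUM Algorithms}\label{sec:cusum}
Assume $D<\infty$. QUSUM splits the stream into blocks of $l$ systems and
applies the same discrete measurement to each block. Let $p$ and $q$ be the
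outcome distributions on $\rho^{\otimes l}$ and $\sigma^{\otimes l}$. Since
$D(q\|p)\le lD<\infty$, we have $q(x)=0$ whenever $p(x)=0$. Put
\[
z(x)=\log\frac{q(x)}{p(x)}\in[-\infty,\infty),
\]
with $z(x)=0$ if $p(x)=0$, and let $Z_n$ be the value of $z$ on the outcome of
block $n$. Given a threshold $h>0$, the algorithm computes Page's statistic
\[
S_0=0,\qquad S_n=\max(0,S_{n-1}+Z_n),
\]
and raises the alarm at $T=lN$, where $N=\inf\{n:S_n\ge h\}$.

The following estimates are classical \cite{Lorden}. We include a proof
because $z$ may be unbounded.

\begin{lem}\label{lem:cusum}
If $0<\mu<D(q\|p)$, there is a $b>0$ such that, for all $h>0$,
\[
\TFA\ge e^h-1,\qquad \dly\le l+l(h+b)/\mu .
\]
\end{lem}

\begin{IEEEproof}
Under $P_\infty$ the $Z_n$ are independent with $\E_\infty e^{Z_n}=1$. Since
$e^{S_n}\le1+e^{S_{n-1}}e^{Z_n}$, the process $e^{S_n}-n$ is a
supermartingale. Stopping it at $\min(N,n)$ gives
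\[
e^hP_\infty(N\le n)\le1+\E_\infty N .
\]
If $\E_\infty N<\infty$, letting $n\to\infty$ proves the first bound.
Otherwise that bound is trivial.

The negative part of $z$ is $q$-integrable, because $q\log(q/p)\ge-p$. By
monotone convergence there is a $b>0$ such that $\min(z,b)$ has mean at least
$\mu$ under $q$. Fix $\nu<\infty$, put $j=\lceil\nu/l\rceil$, and imagine that
the measurements continue after the alarm. Under $P_\nu$, the outcomes of
blocks $j+1,j+2,\dots$ are i.i.d.\ with law $q$ and independent of $\X^\nu$.
Let $N'$ be the first $n$ at which
\[
V_n=\sum_{k=j+1}^{j+n}\min(Z_k,b)
\]
is at least $h$. Wald's identity gives
\[
\mu\,\E_\nu\min(N',n)\le\E_\nu V_{\min(N',n)}\le h+b,
\]
so $\E_\nu N'\le(h+b)/\mu$. Since $S_{j+n}\ge V_n$, we have $T-\nu\le l+lN'$.
As $N'$ is independent of $\X^\nu$, the second bound follows.
\end{IEEEproof}

\section{Proof of Achievability (Theorem \ref{thm:ach})}\label{sec:ach}
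The loss $\log(9/\delta)$ in Lemma~\ref{lem:oneshot} is paid once per block,
whereas the relative entropy grows linearly with the block length.

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Let $l>2\log(18/\epsilon)/(\epsilon D)$. Apply Lemma~\ref{lem:oneshot} to
$\rho^{\otimes l}$ and $\sigma^{\otimes l}$ with $\delta=\epsilon/2$. By
additivity \eqref{eq:tensor}, the resulting measurement satisfies
\[
D(q\|p)\ge\Bigl(1-\frac\epsilon2\Bigr)lD-\log\frac{18}{\epsilon}
>(1-\epsilon)lD .
\]
Now use Lemma~\ref{lem:cusum} with $\mu=(1-\epsilon)lD$ and
$h=\log(1+\gamma)\le\log\gamma+1$. This gives \eqref{eq:ach} with
$C=l+(1+b)/((1-\epsilon)D)$.
\end{IEEEproof}

\section{Proof of Optimality (Theorem \ref{thm:opt})}\label{sec:opt}
We store the record, and with it the step number, in the memory. Thus the
memory space $\CK$ is the direct sum of the memory spaces belonging to the
countably many finite records. Every step is now the same operation: read the
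record, apply the instrument it prescribes, and append the outcome.

Summing over the outcomes that raise no alarm gives a completely positive,
trace-nonincreasing map $\Phi$ from trace-class operators on $\CK\otimes\CH$
to those on $\CK$. Adding a one-dimensional summand for the alarm gives a
quantum channel
\begin{equation}\label{eq:channel}
\Lambda(A)=\Phi(A)\oplus\bigl(\tr A-\tr\Phi(A)\bigr).
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:opt}]
Replacing $T$ by $\min(T,n)$ does not increase $\dly$, and
$\E_\infty\min(T,n)\to\TFA$ as $n\to\infty$. It therefore suffices to prove
\eqref{eq:opt} when $T\le n$ for some integer $n$. All sums over time below
are then finite.

\emph{Averaging.} Let $\omega_0$ be the initial state of the memory, and put
$\omega_{\nu+1}=\Phi(\omega_\nu\otimes\rho)$. Then
$\tr\omega_\nu=P_\infty(T>\nu)$, and these traces sum to $\TFA$. Hence
\[
a_0=b_0=\frac1{\TFA}\sum_{\nu\ge0}\omega_\nu
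\]
is a state. Run the detector from this state on copies of $\sigma$, or on
copies of $\rho$:
\[
a_k=\Phi(a_{k-1}\otimes\sigma),\qquad b_k=\Phi(b_{k-1}\otimes\rho).
\]
Let $q_k=\tr(a_{k-1}-a_k)$ and $p_k=\tr(b_{k-1}-b_k)$ be the probabilities of
an alarm at step $k\ge1$ of these two runs. By linearity,
\begin{align}
q_k&=\frac1{\TFA}\sum_{\nu\ge0}P_\nu(T=\nu+k),\nonumber\\
p_k&=\frac1{\TFA}\sum_{\nu\ge0}P_\infty(T=\nu+k)\le\frac1{\TFA}.
\label{eq:flat}
\end{align}
Let $t=\sum_kkq_k=\sum_{k\ge0}\tr a_k$ be the mean of $q$. Since
$P_\nu(T>\nu)=P_\infty(T>\nu)$,
\begin{equation}\label{eq:mean}
t=\sum_{\nu\ge0}\frac{P_\infty(T>\nu)}{\TFA}\,
\E_\nu[T-\nu\mid T>\nu]\le\dly ,
\end{equation}
where terms of weight zero are omitted.

\emph{Data processing.} The channel \eqref{eq:channel} maps
$a_{k-1}\otimes\sigma$ to $a_k\oplus q_k$ and $b_{k-1}\otimes\rho$ to
$b_k\oplus p_k$. By \eqref{eq:sum}--\eqref{eq:dpi},
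\[
D(a_k\|b_k)+q_k\log\frac{q_k}{p_k}
\le D(a_{k-1}\|b_{k-1})+D\tr a_{k-1}.
\]
We have $D(a_0\|b_0)=0$, so all terms are finite by induction. Also
$D(a_n\|b_n)=0$, because $a_n=0$. Summing over $1\le k\le n$ gives
\begin{equation}\label{eq:wald}
D(q\|p)\le tD .
\end{equation}

\emph{Comparison.} The numbers $w_k=e^{-k/t}/t$, $k\ge1$, have sum at most
one. Jensen's inequality thus gives
\[
\sum_kq_k\log q_k\ge\sum_kq_k\log w_k=-\log t-1 .
\]
Combining this with \eqref{eq:flat} and \eqref{eq:wald}, we get
\[
tD\ge D(q\|p)\ge\log\TFA-\log t-1 .
\]
By \eqref{eq:mean}, this proves \eqref{eq:opt}.

Finally, \eqref{eq:opt-asym} is immediate if $\dly\ge\log\TFA/D$. Otherwise,
substitute $\log\dly\le\log\log\TFA-\log D$ in \eqref{eq:opt}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For known, distinct states on a separable Hilbert space with
$D(\sigma\|\rho)<\infty$, Theorems \ref{thm:ach} and \ref{thm:opt} give
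\[
\inf_{\TFA\ge\gamma}\dly\sim\frac{\log\gamma}{D(\sigma\|\rho)}
\quad\text{as }\gamma\to\infty,
\]
where the infimum is over the strategies of Section~\ref{sec:problem}. The
proof is the same in finite and infinite dimensions, so it also recovers
Theorems 1 and 2 of \cite{FHC}. For continuous-variable systems it needs no
energy constraint or photon-number cutoff. It also provides a sufficient block
length that depends only on $D(\sigma\|\rho)$ and $\epsilon$, and a bound on
the delay that holds at every false-alarm level.

\begin{thebibliography}{99}
\bibitem{Page} E.~S. Page, ``Continuous inspection schemes,''
\emph{Biometrika}, vol.~41, pp.~100--115, 1954.
\bibitem{Lorden} G.~Lorden, ``Procedures for reacting to a change in
distribution,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~1897--1908, 1971.
\bibitem{Akimoto} D.~Akimoto and M.~Hayashi, ``Discrimination of the change
point in a quantum setting,'' \emph{Phys. Rev. A}, vol.~83, 052328, 2011.
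\bibitem{Sentis} G.~Sent\'is, E.~Bagan, J.~Calsamiglia, G.~Chiribella, and
R.~Mu\~noz-Tapia, ``Quantum change point,'' \emph{Phys. Rev. Lett.}, vol.~117,
150502, 2016.
\bibitem{FHC} M.~Fanizza, C.~Hirche, and J.~Calsamiglia, ``Ultimate limits for
quickest quantum change-point detection,'' \emph{Phys. Rev. Lett.}, vol.~131,
020602, 2023.
\bibitem{Hayashi} M.~Hayashi, ``Asymptotics of quantum relative entropy from a
representation theoretical viewpoint,'' \emph{J. Phys. A}, vol.~34,
pp.~3413--3419, 2001.
\bibitem{Lai} T.~L. Lai, ``Information bounds and quick detection of parameter
changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44,
pp.~2917--2929, 1998.
\bibitem{ON} T.~Ogawa and H.~Nagaoka, ``Strong converse and Stein's lemma in
quantum hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~46,
pp.~2428--2433, 2000.
\bibitem{Grootveld} A.~Grootveld, H.~Yang, N.~Sriranga, B.~Chen, V.~Gandikota,
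and J.~Pollack, ``Asymptotically optimal quantum universal quickest change
detection,'' arXiv:2602.02950, 2026.
\bibitem{JGB} T.~C. John, C.~N. Gagatsos, and B.~A. Bash, ``Fundamental limits
of quickest change-point detection with continuous-variable quantum states,''
arXiv:2504.16259, Apr. 2025.
\bibitem{JOPS} V.~Jak\v{s}i\'c, Y.~Ogata, C.-A. Pillet, and R.~Seiringer,
``Quantum hypothesis testing and non-equilibrium statistical mechanics,''
\emph{Rev. Math. Phys.}, vol.~24, 1230002, 2012.
\bibitem{Li} K.~Li, ``Second-order asymptotics for quantum hypothesis
testing,'' \emph{Ann. Statist.}, vol.~42, pp.~171--189, 2014.
\bibitem{PW} Y.~Pautrat and S.~Wang, ``Ke Li's lemma for quantum hypothesis
testing in general von Neumann algebras,'' arXiv:2010.02177, 2020.
\bibitem{Gao} L.~Gao, ``A generalized quantum Stein lemma on von Neumann
algebras,'' arXiv:2610.02134, 2026.
\bibitem{HP} F.~Hiai and D.~Petz, ``The proper formula for relative entropy
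and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.},
vol.~143, pp.~99--114, 1991.
\bibitem{TH} M.~Tomamichel and M.~Hayashi, ``A hierarchy of information
quantities for finite block length analysis of quantum tasks,'' \emph{IEEE
Trans. Inf. Theory}, vol.~59, pp.~7693--7710, 2013.
\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for
symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37,
pp.~1040--1057, 2009.
\bibitem{Shiryaev} A.~N. Shiryaev, ``On optimum methods in quickest detection
problems,'' \emph{Theory Probab. Appl.}, vol.~8, pp.~22--46, 1963.
\bibitem{PT} M.~Pollak and A.~G. Tartakovsky, ``Optimality properties of the
Shiryaev--Roberts procedure,'' \emph{Statist. Sinica}, vol.~19,
pp.~1729--1739, 2009.
\bibitem{Wald} A.~Wald, \emph{Sequential Analysis}. Wiley, 1947.
\bibitem{WBHK} M.~M. Wilde, M.~Berta, C.~Hirche, and E.~Kaur, ``Amortized
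channel divergence for asymptotic quantum channel discrimination,''
\emph{Lett. Math. Phys.}, vol.~110, pp.~2277--2336, 2020.
\bibitem{MV} E.~Mart\'inez-Vargas, C.~Hirche, G.~Sent\'is, M.~Skotiniotis,
M.~Carrizo, R.~Mu\~noz-Tapia, and J.~Calsamiglia, ``Quantum sequential
hypothesis testing,'' \emph{Phys. Rev. Lett.}, vol.~126, 180502, 2021.
\bibitem{LTT} Y.~Li, V.~Y.~F. Tan, and M.~Tomamichel, ``Optimal adaptive
strategies for sequential quantum hypothesis testing,'' \emph{Commun. Math.
Phys.}, vol.~392, pp.~993--1027, 2022.
\bibitem{AJ} G.~Androulakis and T.~C. John, ``Quantum $f$-divergences via
Nussbaum--Szko{\l}a distributions and applications to $f$-divergence
inequalities,'' \emph{Rev. Math. Phys.}, vol.~36, 2360002, 2024.
\bibitem{Lindblad} G.~Lindblad, ``Completely positive maps and entropy
inequalities,'' \emph{Commun. Math. Phys.}, vol.~40, pp.~147--151, 1975.
\bibitem{BFT} M.~Berta, O.~Fawzi, and M.~Tomamichel, ``On variational
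expressions for quantum relative entropies,'' \emph{Lett. Math. Phys.},
vol.~107, pp.~2239--2265, 2017.
\bibitem{Robbins} H.~Robbins, ``Statistical methods related to the law of the
iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~1397--1409,
1970.
\end{thebibliography}

\appendix[Measured Relative Entropy in Infinite Dimensions]

\subsection{Preliminaries and Notation}\label{app:prelim}
Let $a$ and $b$ be positive trace-class operators on a separable Hilbert
space, with orthonormal eigenbases $\{\psi_i\}$ and $\{\phi_j\}$ and
eigenvalues $s_i$ and $r_j$. Their relative entropy is
\begin{equation}\label{eq:def}
D(a\|b)=\sum_{i,j}s_i\,|\langle\psi_i,\phi_j\rangle|^2\log\frac{s_i}{r_j}.
\end{equation}
Terms with $s_i|\langle\psi_i,\phi_j\rangle|^2=0$ are omitted, and
$\log(s/0)=\infty$ for $s>0$. Since $s\log(s/r)\ge-r$, the negative terms sum
to at least $-\tr b$, so the series has a value in $(-\infty,\infty]$. For
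states, \eqref{eq:def} is the Umegaki--Araki relative entropy used in
\cite{JGB}; see \cite{AJ}. It vanishes for equal states and is positive for
distinct ones.

Two identities can be read off from \eqref{eq:def}. For positive trace-class
$a,b,a',b'$ and states $\sigma,\rho$,
\begin{align}
D(a\oplus a'\|b\oplus b')&=D(a\|b)+D(a'\|b'),\label{eq:sum}\\
D(a\otimes\sigma\|b\otimes\rho)&=D(a\|b)+D(\sigma\|\rho)\tr a.
\label{eq:tensor}
\end{align}
The data processing inequality \cite{Lindblad} states that
\begin{equation}\label{eq:dpi}
D(\Lambda(a)\|\Lambda(b))\le D(a\|b)
\end{equation}
for every completely positive, trace-preserving map $\Lambda$ between the
trace classes of separable Hilbert spaces. The form for unnormalized operators
follows from the form for states, because
$D(\alpha\sigma\|\beta\rho)=\alpha D(\sigma\|\rho)+\alpha\log(\alpha/\beta)$
for $\alpha,\beta>0$. It is trivial if $a=0$ or $b=0$.

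\subsection{The Single-Copy Bound}\label{app:oneshot}

\begin{IEEEproof}[Proof of Lemma \ref{lem:oneshot}]
If $\langle g,\sigma g\rangle>0$ for a unit vector $g\in\ker\rho$, any basis
containing $g$ gives $D^M=\infty$. Otherwise both states vanish on $\ker\rho$,
and we may assume that $\ker\rho=\{0\}$.

For $m=0,1,\dots$, let $Q_m$ be the spectral projection of $\rho$ for the bin
$(e^{-m-1},e^{-m}]$. Choose an orthonormal basis of the range of $Q_m$ that
diagonalizes $Q_m\sigma Q_m$. Together these bases form a basis $\{g_x\}$ of
the whole space, which defines $M$. Let $m(x)$ be the bin of $g_x$. The
outcome distributions are
\[
q(x)=\langle g_x,\sigma g_x\rangle,\qquad
p(x)=\langle g_x,\rho g_x\rangle\le e^{-m(x)}.
\]

Let $\psi_i$ and $s_i$ be the eigenvectors and eigenvalues of $\sigma$. From
now on, consider only indices with $s_i>0$ and $q(x)>0$. Within each bin, the
vectors $u_x=\sigma^{1/2}g_x/\sqrt{q(x)}$ are orthonormal, by the choice of
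$g_x$. By Bessel's inequality, $\kappa(i,x)=|\langle\psi_i,u_x\rangle|^2$
therefore satisfies
\begin{equation}\label{eq:bessel}
\sum_i\kappa(i,x)\le1,\qquad \sum_{x:\,m(x)=m}\kappa(i,x)\le1 .
\end{equation}

Draw a pair $(i,x)$ with probability
$q(x)\kappa(i,x)=s_i|\langle\psi_i,g_x\rangle|^2$, and put
\[
W=m(x)+\log s_i,\qquad Y=e^{(1-\delta)W}\,\frac{p(x)}{q(x)} .
\]
Then $x$ has law $q$, and $(i,m(x))$ has law $s_i\|Q_m\psi_i\|^2$. Every
eigenvalue $r_j$ of $\rho$ in bin $m$ satisfies $m\ge-\log r_j-1$. Comparison
with \eqref{eq:def} shows that $W$ has integrable negative part and that
\[
\E W\ge D(\sigma\|\rho)-1 .
\]

Next we bound
\[
\E Y=\sum_{i,x}p(x)\,\kappa(i,x)\,e^{(1-\delta)W}.
\]
By the first inequality in \eqref{eq:bessel}, the terms with $W\le0$
contribute at most $1$. For the terms with $W>0$, use $p(x)e^W\le s_i$ and the
second inequality in \eqref{eq:bessel}. They contribute at most
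\[
\sum_is_i\sum_{m>-\log s_i}e^{-\delta(m+\log s_i)}
\le\frac1{1-e^{-\delta}}\le1+\frac1\delta .
\]
Thus $\E Y\le3/\delta$. In particular, $-\log Y$ also has integrable negative
part, and Jensen's inequality gives
\begin{align*}
D(q\|p)&=(1-\delta)\,\E W-\E\log Y\\
&\ge(1-\delta)D(\sigma\|\rho)-1-\log(3/\delta).
\end{align*}
Since $3e<9$, this proves \eqref{eq:oneshot}.
\end{IEEEproof}

\subsection{Generalization of Hayashi's Result}\label{app:universal}
Theorems \ref{thm:ach} and \ref{thm:opt} do not use this subsection. Lemma 1
of \cite{JGB} asserts in addition that, along a subsequence of block lengths,
the measurements can be chosen independently of $\sigma$. (The approximating
maps in the proof given there are selected for a fixed pair of states.) We
derive that assertion, along the full sequence, from Lemma~\ref{lem:oneshot}.
The argument combines the variational lower bound on the measured relative
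entropy \cite{BFT} with the classical device of mixing likelihood ratios
\cite{Robbins}.

\begin{thm}\label{thm:universal}
For every state $\rho$ on a separable Hilbert space $\CH$ there are projective
measurements $M^l$ on $\CH^{\otimes l}$, each with finitely many outcomes,
such that for every state $\sigma$,
\[
\lim_{l\to\infty}\frac1lD^{M^l}(\sigma^{\otimes l}\|\rho^{\otimes l})
=D(\sigma\|\rho)\in[0,\infty].
\]
\end{thm}

\begin{IEEEproof}
Call a positive operator $G$ on $\CH^{\otimes k}$ \emph{admissible} if $G$ and
$G^{-1}$ are bounded and $\tr\rho^{\otimes k}G\le1$. For such $G$, the
function
\[
F_G(\sigma)=\frac1k\tr\sigma^{\otimes k}\log G
\]
is continuous in the trace norm.

Given $\sigma$ and $k$, take the basis of Lemma~\ref{lem:oneshot} for
$\rho^{\otimes k}$ and $\sigma^{\otimes k}$. For $R>0$, let $G$ be diagonal in
this basis with entries $\frac12+\frac12\min(q(x)/p(x),R)$, where the ratio is
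read as $\infty$ if $p(x)=0$. This $G$ is admissible. Letting $R\to\infty$ and
using monotone convergence, we obtain
\[
\sup_GF_G(\sigma)\ge(1-\delta)D(\sigma\|\rho)-\frac1k\log\frac{18}\delta ,
\]
where the supremum is over admissible operators on all tensor powers. As $k$
and $\delta$ are arbitrary, $\sup_GF_G(\sigma)\ge D(\sigma\|\rho)$.

The states form a separable metric space. Hence, for each rational $c$,
countably many of the open sets $\{F_G>c\}$ cover the union of all of them.
Collecting the corresponding operators for all $c$ gives admissible
$G_1,G_2,\dots$, acting on $k_1,k_2,\dots$ copies, such that
\begin{equation}\label{eq:countable}
\sup_jF_{G_j}(\sigma)\ge D(\sigma\|\rho)\quad\text{for every state }\sigma .
\end{equation}

On $\CH^{\otimes l}$ define the admissible operator
\[
A_l=\sum_{j=1}^l2^{-j}\,G_j^{\otimes\lfloor l/k_j\rfloor}\otimes I,
\]
where $I$ acts on the leftover copies. Let $M^l$ be the spectral measurement
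of $\lfloor\log A_l\rfloor$. It has finitely many integer outcomes $x$ and
does not depend on $\sigma$. Let $p$ and $q$ be its outcome distributions on
$\rho^{\otimes l}$ and $\sigma^{\otimes l}$. Then
$\sum_xp(x)e^x\le\tr\rho^{\otimes l}A_l\le1$. Jensen's inequality and the
operator monotonicity of the logarithm give, for $l\ge j$,
\begin{align*}
D(q\|p)&\ge\sum_xx\,q(x)\ge\tr\sigma^{\otimes l}\log A_l-1\\
&\ge k_j\lfloor l/k_j\rfloor F_{G_j}(\sigma)-j\log2-1 .
\end{align*}
Divide by $l$, let $l\to\infty$, and take the supremum over $j$. By
\eqref{eq:countable}, the lower limit of $D(q\|p)/l$ is at least
$D(\sigma\|\rho)$. The reverse bound $D(q\|p)\le lD(\sigma\|\rho)$ follows
from \eqref{eq:tensor} and \eqref{eq:dpi}.
\end{IEEEproof}

\end{document}
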